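# Sluice: Learning Hypermatchings with Optimal Queries and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We present Sluice, a parallel algorithm that exactly learns a hidden hypermatching, or equivalently a monotone read-once DNF formula, from membership queries. On $n$ vertices it makes $O(n\log n)$ queries in $O(\log n\log\log n)$ rounds, improving on the previous $O(n\log^5 n)$ queries in $O(\log^3 n)$ rounds. The number of queries is optimal, and we prove that every algorithm with $n\cdot\mathrm{polylog}(n)$ queries needs $\Omega(\log n\log\log n)$ rounds. More generally, we determine the optimal number of rounds, up to a constant factor, for every query budget from $Cn\log n$ to $2^n$.

## 1 Introduction

Since Angluin's work on learning with queries [Ang88], much effort has gone into reconstructing a hidden hypergraph from tests that report whether a set of vertices contains an edge [ABKRS04, AC06, AC08, ABM14]. In applications, the vertices are chemicals, the edges are combinations that react, and each test is an experiment. Experiments are slow, but many can run at once, so the number of adaptive rounds matters along with the number of tests. An ordinary matching can be learned with $O(n\log n)$ tests in one round [ABKRS04]. General hypergraphs require a number of tests exponential in the edge size [AC08].

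Balkanski, Hanguir and Wang [BHW22] showed that *hypermatchings*, whose edges are disjoint but have arbitrary sizes, escape this barrier. They gave an algorithm with $O(n\log^5n)$ queries and $O(\log^3n)$ rounds, and another with $O(n^2\log^3n)$ queries and $O(\log n)$ rounds. They also proved that polynomially many queries require $\Omega(\log\log n)$ rounds. This left the round complexity open. In particular, it was unknown whether a near-linear number of queries costs more rounds than a polynomial number.

In this work, we determine the entire trade-off between queries and rounds. With near-linear queries, the answer is $\Theta(\log n\log\log n)$. A logarithmic number of rounds is possible exactly when the budget is $n^{1+\Omega(1)}$.

Our algorithm, Sluice, queries random sets that are sparse enough for two undiscovered edges rarely to appear together. It extracts just one vertex from each edge that it sees, and raises the sampling density as edges are eliminated. All edges are then reconstructed together at the end.

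The harder part is the lower bound. The usual argument arranges edges in layers of growing size, so that one layer completely hides the next for one round. This needs a constant ratio between sizes, and so cannot give more than $O(\log n)$ rounds. Our layers have size ratio $1+o(1)$, and the learner does discover edges in later layers. We control this leakage by keeping conflicts among the random edges rare, and by applying a projection inequality twice per round.

Section 2 sets up the problem and states the result. Sections 3 and 4 develop the algorithm and the lower bound. Section 5 covers related work, and Section 6 concludes. Deferred proofs are in the appendices.

## 2 The Problem of Learning Hypermatchings

Let $V=\{0,\dots,n-1\}$. Throughout, $\ell=\ln n$, and $n$ is larger than an absolute constant.

**Definition 1.** A *hypermatching* $G$ is a family of pairwise disjoint nonempty subsets of $V$, called edges. A query $U\subseteq V$ is *positive* if it contains an edge of $G$, and *negative* otherwise.

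These are exactly the membership queries to the monotone read-once formula $\bigvee_{e\in G}\bigwedge_{v\in e}x_v$. The learner knows only $n$. In each *round* it submits a batch of queries, chosen using the answers from earlier rounds.

**Definition 2.** Let $R(n,q)$ be the least $k$ for which some randomized algorithm, always using at most $q$ queries and $k$ rounds, recovers every hypermatching with probability at least $2/3$.

There are $2^{\Omega(n\log n)}$ matchings, and an algorithm with fixed random bits has at most $2^q$ outputs. Hence $q=\Omega(n\log n)$ is necessary with any number of rounds.

**Our Main Result.** Above this threshold, the round complexity depends on the budget through its exponent.

**Theorem 1 (informal).** *With $q=n^\beta$ queries, the optimal number of rounds is $\Theta\big(\log n\cdot\log\frac1{\beta-1}\big)$ for $\beta\le 3/2$, and $\Theta(\log n/\log\beta)$ for $\beta\ge3/2$.*

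**Example 1.** For $q=Cn\log n$, the optimum is $\Theta(\log n\log\log n)$. It keeps this order for $q=n\log^{100}n$, and even for $q=n\,e^{(\ln n)^{0.99}}$.

**Example 2.** For $q=n^{1+\epsilon}$ with $\epsilon\le1/2$, the optimum is $\Theta(\log n\cdot\log(1/\epsilon))$. For $q=n^{\log n}$, it is $\Theta(\log n/\log\log n)$.

**Remark 1.** The lower bound holds even for counting the edges. Our hard instances are the circuit families of graphs made of disjoint cycles and isolated graph edges, and the size of a spanning forest reveals the number of cycles. Therefore, finding a spanning forest of an $n$-edge graph with $n\cdot\mathrm{polylog}(n)$ acyclicity queries also takes $\Omega(\log n\log\log n)$ rounds.

## 3 Sluice: Isolating Edges

Sluice maintains a set $\Pi$ of *pivots*. Every pivot lies in an edge, and no edge has two pivots. An edge without a pivot is *live*. Only live edges can occur in a subset of $V\setminus\Pi$.

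**Sparse samples expose pivots.** The procedure $\mathrm{Step}(N,p,\pi)$ draws $N$ independent pairs $(U,M)$. The sample $U$ contains each vertex of $V\setminus\Pi$ with probability $p$, and the set $M$ marks each vertex with probability $\pi$, all independently. Let $B_k$ be the set of vertices whose $k$th binary digit is 1. The procedure has four rounds.

1. Query every $U$.
2. For each positive $U$ and each digit $k$, query $U\setminus(M\cap B_k)$. Let $t(U)$ be the integer whose $k$th digit is 1 exactly when this query is negative.
3. For each positive $U$, query $U\setminus\{t(U)\}$, and *accept* $U$ if the answer is negative. Let $D$ be the set of values $t(U)$ of accepted samples.
4. For each $t\in D$, choose an accepted $U$ with $t(U)=t$ and query $U\setminus\{t'\in D:t'<t\}$. Add $t$ to $\Pi$ if the answer is positive.

**Lemma 1.** *Step preserves the two properties of $\Pi$. A live edge $e$ receives a pivot whenever, for some pair $(U,M)$, it is the only edge in $U$ and $|e\cap M|=1$. The cost is $N$ queries, plus $O(\log n)$ per positive sample.*

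**Recovering edges from pivots.** Once no edge is live, the edges can be learned independently of one another.

**Lemma 2.** *If every edge has a pivot, then $G$ can be recovered with $O(n\log n)$ queries in $O(\log n)$ rounds.*

Both lemmas are proved in Appendix A.

**Raising the density.** Fix a parameter $L$ with $L_0\le L\le n$, where $L_0$ is a large absolute constant. Define
$$s_0=\frac14,\qquad s_{i+1}=s_i\Big(1+\frac{\ln(Ls_i)}{8\ell}\Big),$$
and let $I$ be the first index with $s_I\ge4n$. Step $i$ targets edges whose size is of order $s_i$. There are fewer large edges than small ones, so the schedule can accelerate as $s_i$ grows.

> **Algorithm 1: Sluice$(L)$**
>
> 1. Set $\Pi=\emptyset$.
> 2. For $i=0,\dots,I$, run $\mathrm{Step}(N_i,p_i,\pi_i)$ with $N_i=\lceil Ln/\sqrt{s_i}\rceil$, $p_i=n^{-1/s_i}$ and $\pi_i=1/(8s_i)$.
> 3. Query $V\setminus\Pi$. If it is positive, report failure. Otherwise recover $G$ by Lemma 2.

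Sluice never outputs a wrong hypermatching. In Appendix B we establish the following guarantee.

**Theorem 2.** *There is an absolute constant $C_1$ such that, with probability at least $0.9$, Sluice$(L)$ recovers $G$ using at most $C_1Ln\ell$ queries. It always uses $O\big(\ell\ln(1+\ell/\ln L)\big)$ rounds.*

For large budgets, the algorithm of [BHW22] with a larger step size suffices. Appendix B includes the short argument.

**Lemma 3.** *If $q=n^\beta\le2^n$ and $\beta\ge8$, then $R(n,q)=O(\ell/\ln\beta)$.*

## 4 Shields: Delaying the Learner

In this section, fix a budget $q\ge n$. To detect a large edge, a learner needs a query that contains almost all vertices but none of the smaller edges. We construct families of small edges for which such a query takes many rounds to find.

**Definition 3.** A *$(T,\sigma,h)$-shield* assigns to each $W\subseteq V$ with $|W|\ge n/2$ a random hypermatching $G$ on $W$. Its law is preserved by relabeling the vertices, and its edges have size at least $\sigma$. For every deterministic algorithm making at most $q$ queries to $G$ in $T$ rounds, with probability at least $1-\ell^{-3}$:

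1. $G$ covers at most $n/\ell^3$ vertices; and
2. every negative query omits at least $h$ of the vertices of $W$ that $G$ does not cover.

**Delays add up.** We place each shield on the vertices left uncovered by the preceding ones. The details are in Appendix C.

**Lemma 4.** *Suppose that $(T_a,\sigma_a,h_a)$-shields exist for $a=1,\dots,A$, where $A\le\ell$. Put $\sigma_{A+1}=\lceil\sqrt n\rceil$, and assume that*
$$\sigma_a\le\sigma_{a+1}\qquad\text{and}\qquad\sigma_{a+1}h_a\ge4n\ln q\qquad(1\le a\le A).$$
*Then no algorithm with $q$ queries and $\sum_aT_a$ rounds finds the number of edges of every hypermatching with probability at least $2/3$.*

**Rare conflicts make edges nearly independent.** Let $\mathcal C$ be a family of nonempty *candidate* sets with activities $\lambda_X>0$. Two candidates conflict if they intersect. The *hard-core distribution* selects a hypermatching $G\subseteq\mathcal C$ with probability proportional to $\prod_{X\in G}\lambda_X$. Call it *sparse* if
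$$\sum_{Y\in\mathcal C:\,Y\cap X\ne\emptyset}\lambda_Y\le\frac12\qquad\text{for every }X\in\mathcal C.$$
To *inspect* a candidate is to reveal whether it belongs to $G$. After some inspections, a candidate is *available* if it is uninspected and disjoint from all edges revealed so far. We use the following standard estimates, also proved in Appendix C.

**Lemma 5.** *In a sparse hard-core distribution, $\Pr[X\in G]\le\lambda_X$ for every candidate $X$. Conditioned on the outcomes of any adaptive sequence of inspections, every family $\mathcal A$ of available candidates satisfies*
$$\Pr[G\cap\mathcal A=\emptyset]\le\exp\Big(-\frac12\sum_{X\in\mathcal A}\lambda_X\Big).$$

**Building shields.** Edges of a single size delay the learner by one round.

**Lemma 6.** *If $q\le\exp(n^{1/5})$ and $s$ is an integer with $\ell\le s\le n^{1/8}$, then a $\big(1,\,s,\,n\ell/(32s)\big)$-shield exists.*

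The next lemma is our main technical result. When the budget is close to linear, edge sizes between $e^u$ and $e^{2u}$ already cause a delay of $\Omega(\log n)$ rounds, even if $u$ is much smaller than $\log n$.

**Lemma 7.** *If $\ell^{2/3}\le u\le\ell/20$ and $q\le ne^u$, then a $\big(\lfloor\ell/160\rfloor,\,e^u,\,ne^{-2u}/8\big)$-shield exists.*

The proof tracks the fraction of candidates in the current layer that have already been inspected. One use of a projection inequality shows that a round increases our bound on this fraction only by a modest factor, provided we pass to slightly larger candidates. A second use removes that factor by enlarging the candidates once more. Lemmas 6 and 7 are proved in Appendix D.

**Combining the bounds.** We can now state and prove the full trade-off.

**Theorem 3.** *There is an absolute constant $C$ such that, for $Cn\ln n\le q\le2^n$ and $\beta=\ln q/\ln n$,*
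$$R(n,q)=\begin{cases}\Theta\Big(\log n\cdot\log\dfrac1{\beta-1}\Big)&\text{if }\beta\le3/2,\\[2ex]\Theta\Big(\dfrac{\log n}{\log\beta}\Big)&\text{if }\beta\ge3/2.\end{cases}$$
*The implied constants are absolute, and the lower bound also holds for finding the number of edges.*

*Proof.* Note that $1/(\beta-1)=\ell/\ln(q/n)$.

*Upper bound.* Take $C=C_1L_0$. For $\beta\le3/2$, run Sluice with $L=q/(C_1n\ell)$, stopping if the budget would be exceeded. If $q/n\ge(C_1\ell)^2$, then $\ln L\ge\frac12\ln(q/n)$, and Theorem 2 gives the claim. Otherwise $\ln\frac1{\beta-1}\ge\frac12\ln\ell$, and the $O(\ell\ln\ell)$ rounds of Theorem 2 suffice. For $3/2\le\beta\le8$, take $L=n^{1/3}$. For $\beta\ge8$, use Lemma 3.

*Lower bound for $\beta\le21/20$.* Put
$$u_1=\max\{\ell^{2/3},\,\ln(q/n)\},\qquad u_{a+1}=3u_a,$$
and let $A\ge1$ be the last index with $u_A\le\ell/20$. Take the shields of Lemma 7 for $u_1,\dots,u_A$. For every $a\le A$ we have $\sigma_{a+1}\ge e^{3u_a}$, so
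$$\sigma_{a+1}h_a\ge ne^{u_a}/8\ge4n\ln q.$$
By Lemma 4, more than $A\lfloor\ell/160\rfloor=\Omega(\ell\ln(\ell/u_1))$ rounds are necessary. The claim follows because
$$\ell/u_1=\min\{\ell^{1/3},\,(\beta-1)^{-1}\}\ge(\beta-1)^{-1/3}.$$

*Lower bound for $\beta>21/20$.* It suffices to prove a bound of $\Omega(\ell/\ln(2\beta))$. If $q>\exp(n^{1/5})$, this is a constant, and one round is necessary. Otherwise, take the shields of Lemma 6 for all sizes $\sigma_a=\lceil\ell\rceil\lceil128\beta\rceil^{a-1}$ that are at most $n^{1/8}$. Their number is $\Omega(\ell/\ln(2\beta))$ and at most $\ell$. We have $\sigma_{a+1}\ge128\beta\sigma_a$, including for the final size $\lceil\sqrt n\rceil$. Thus $\sigma_{a+1}h_a\ge4n\beta\ell=4n\ln q$, and Lemma 4 applies. ∎

## 5 Related work

Exact learning of monotone read-once formulas from membership queries goes back to [AHK93], and parallel exact learning was studied in [BC92]. For edge-detecting queries, [ABKRS04] treats matchings, [AC08, AB19] treat general graphs, and [AC06] treats uniform and almost uniform hypergraphs. The authors of [ABM14] give nearly matching bounds for monotone DNF in terms of the number and width of its terms. The hypergraph bounds in these works are superpolynomial when both parameters are large.

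The closest work is [BHW22], which introduced the hypermatching problem. Isolating edges with independent samples, in increasing order of size, is their approach. Sluice adds an accelerating schedule and separates the discovery of an edge from its reconstruction. Identifying an isolated item by its binary digits is a standard group testing technique; see, for example, [CJBJ17].

Layered lower bounds for parallel queries originate with Karp, Upfal and Wigderson [KUW88], and [BHW22] also uses one. Khanna, Putterman and Song [KPS25] prove an $\Omega(\log n)$ round bound for finding a basis of a graphic matroid with polynomially many queries. To our knowledge, their instances are disjoint cycles of geometrically increasing lengths, which are hypermatchings. We therefore claim no novelty for the $\Omega(\log n)$ bound at polynomial budgets, or for the idea of Lemma 6. The superlogarithmic bound from Lemma 7, and the algorithm that matches it, are our main contributions.

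The projection inequality that we use is due, in increasing generality, to Loomis and Whitney [LW49], Shearer [CGFS86] and Finner [Fin92].

## 6 Conclusion

We determined the round complexity of learning hypermatchings, up to constants, for all budgets above a constant multiple of the information-theoretic minimum. At that minimum, $\Theta(\log n\log\log n)$ rounds are necessary and sufficient.

Sluice is randomized, and the corresponding deterministic trade-off remains open. It would also be interesting to know whether the bound in Remark 1 is tight for spanning forests of arbitrary graphs.

## A Finding and Expanding Pivots

**Proof of Lemma 1.** If $U$ is accepted, then it contains an edge, and all of its edges contain $t(U)$. Since edges are disjoint, $U$ contains exactly one edge $e$. This edge is live, because $U$ avoids the old pivots.

The fourth query for $t\in D\cap e$ is therefore positive exactly when $t=\min(D\cap e)$. Each edge meeting $D$ receives one pivot, and no other pivots are added.

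If $e$ is the only edge in $U$ and $e\cap M=\{t\}$, then $U\setminus(M\cap B_k)$ is negative exactly when $t\in B_k$. Hence $t(U)=t$, and $U$ is accepted. Finally, each positive sample causes at most $\lceil\log_2n\rceil+2$ further queries. ∎

**Proof of Lemma 2.** Let $J=V\setminus\Pi$. For $t\in\Pi$, the set $J\cup\{t\}$ contains only the edge $e_t$ through $t$. For $S\subseteq J$, the query $(J\setminus S)\cup\{t\}$ is thus negative exactly when $S$ meets $e_t$.

Split $J$ into halves, test both, and recurse on those meeting $e_t$. This takes at most $\lceil\log_2n\rceil$ rounds, with at most $2|e_t|$ queries per round. Run the searches for all pivots in parallel, and use $\sum_t|e_t|\le n$. ∎

## B Analysis of the Sampling Schedules

**Proof of Theorem 2.**

*Steps and samples.* For $i<I$ we have $s_i<s_{i+1}\le2s_i$, so $s_I\le8n$. For $k\ge0$, while $s_i\in[2^{k-2},2^{k-1})$, its relative increment is at least $\ln(L2^{k-2})/(8\ell)$. This interval therefore contains $O(\ell/(\ln L+k))$ of the values $s_i$. Summing over $k\le\log_2n+5$ gives
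$$I+1=O\big(\ell\ln(1+\ell/\ln L)\big),\qquad\sum_iN_i=O\Big(Ln\ell\sum_k2^{-k/2}\Big)=O(Ln\ell).\tag{1}$$
Together with Lemma 2, this proves the round bound.

*The load.* Let $\varphi_i=\sum_ep_i^{|e|}$, where the sum is over the edges live at the start of step $i$. Call the step *light* if $\varphi_i\le1/2$. Let $\mathcal G_i$ be the event that all steps before $i$ are light, and put
$$z_i(e)=p_i^{|e|}\,\Pr[\mathcal G_i\text{ holds and }e\text{ is live at the start of step }i].$$

Fix an edge $e$ of size $j$, and write $y_i=p_i^j=n^{-j/s_i}$. Let $a$ and $b$ be the first indices with $s_a\ge j/4$ and $s_b\ge4j$. Then $s_a\le j/2$, $s_b\le8j$ and $b\le I$.

For $a\le i\le b$ we have $j\pi_i\in[1/64,1/2]$. So $e$ has exactly one mark with probability at least $j\pi_i(1-j\pi_i)\ge1/128$. If the step is light and $e$ is live, then a sample contains $e$ with probability $y_i$. Independently, it contains no other edge with probability at least $1/2$. Set $B=Ln/\sqrt{8j}$, so that $N_i\ge B$ in this range. Lemma 1 gives
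$$\Pr[\mathcal G_{i+1}\text{ holds and }e\text{ is live after step }i]\le e^{-By_i/256}\qquad(a\le i\le b).\tag{2}$$

*Steps outside the window.* For $i\le a$, we have $z_i(e)\le y_i\le n^{-2}$. Also $y_b\ge n^{-1/4}$ and $B\ge\sqrt n$, so the right side of (2) at $i=b$ is at most $n^{-2}$. Hence $z_i(e)\le n^{-2}$ for $i>b$ as well.

*Steps inside the window.* For $a<i\le b$, the definition of the schedule gives
$$\frac{y_i}{y_{i-1}}=(Ls_{i-1})^{j/(8s_i)}.$$
The base lies in $[L/4,4Lj]$ and the exponent lies in $[1/64,1/2]$. For large $L_0$, the ratio therefore lies in $[2,2\sqrt{Lj}]$.

If positive numbers $x_i$ at least double at each step, then
$$\sum_ix_ie^{-x_i}\le\sum_i2\int_{x_i/2}^{x_i}e^{-x}\,dx\le2.$$
Apply this to $x_i=By_{i-1}/256$ and use (2):
$$\sum_{a<i\le b}z_i(e)\le2\sqrt{Lj}\sum_{a<i\le b}y_{i-1}e^{-By_{i-1}/256}\le\frac{1024\sqrt{Lj}}{B}\le\frac{2^{12}j}{\sqrt L\,n}.\tag{3}$$

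*Success probability.* The edge sizes sum to at most $n$. By Markov's inequality and (3),
$$\Pr[\text{some step is not light}]=\sum_i\Pr[\mathcal G_i,\ \varphi_i>\tfrac12]\le2\sum_{i,e}z_i(e)\le\frac{2^{13}}{\sqrt L}+\frac{2(I+1)}n\le0.02.$$
By (2), the probability that all steps are light and some edge remains live is at most $1/n$.

*Queries.* The expected number of positive samples in steps where $\mathcal G_i$ holds is at most $\sum_{i,e}N_iz_i(e)$. Within the window of an edge of size $j$, we have $N_i\le4Ln/\sqrt j$. So (1) and (3) bound this expectation by
$$\sum_e2^{14}\sqrt{L|e|}+\frac1n\sum_iN_i=O(\sqrt L\,n).$$
With probability at least $0.95$, the count is at most 20 times this bound. Altogether, with probability at least $0.9$, every edge receives a pivot and there are $O(\sqrt L\,n)$ positive samples. By (1) and Lemmas 1 and 2, the total cost is then $O(Ln\ell)$. ∎

**Proof of Lemma 3.** Put $\gamma=\beta/4\ge2$. Use one round for each $s=1,\gamma,\gamma^2,\dots$ up to $n$. Suppose that all edges smaller than $s$ have been found, and delete the vertices of all found edges.

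Draw $\lceil6\ell(2n)^\gamma\rceil$ samples $U$ from the remaining vertices, with inclusion probability $(2n)^{-1/s}$. Query each $U$ and each $U\setminus\{v\}$. For positive $U$, the set of $v$ for which $U\setminus\{v\}$ is negative equals the edge in $U$ if that edge is unique, and is empty otherwise.

Every remaining edge lies in a sample with probability at most $1/(2n)$. An edge of size at most $\gamma s$ is therefore the unique edge of a sample with probability at least $(2n)^{-\gamma}/2$, and is missed with probability at most $n^{-3}$. A union bound proves correctness. There are at most $1+\ell/\ln\gamma=O(\ell/\ln\beta)$ rounds and at most $n^{2+2\gamma}\le q$ queries. ∎

## C Stacking Shields and Conditioning on Inspections

**Proof of Lemma 4.** Put $W_1=V$. Draw $G_a$ from the $a$th shield on $W_a$, and let $W_{a+1}$ be the vertices of $W_a$ that it leaves uncovered. Finally, toss an independent fair coin, and on heads add a uniformly random edge of size $\lceil\sqrt n\rceil$ inside $W_{A+1}$. If some $W_a$ has fewer than $n/2$ vertices, add no further edges. Let $G$ be the resulting hypermatching.

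By averaging, it suffices to consider a deterministic learner. We may assume that it respects its budget on every sequence of answers. Divide its rounds into epochs of lengths $T_1,\dots,T_A$. In the *ideal run*, queries in epoch $a$ are answered using only $G_1\cup\dots\cup G_a$.

Condition on $G_1,\dots,G_{a-1}$, with $|W_a|\ge n/2$. Epoch $a$ of the ideal run is then a deterministic algorithm against $G_a$: discard the queries that contain an earlier edge, and intersect the others with $W_a$. So, with probability at least $1-A\ell^{-3}$, both shield properties hold in every epoch. On this event every $W_a$ has size at least $n-An/\ell^3\ge n/2$.

Now condition on $G_1,\dots,G_a$, which determines the ideal run through epoch $a$. Let $U$ be a negative query of that epoch that omits at least $h_a$ vertices of $W_{a+1}$. There are at most $n$ later edges, each of size at least $\sigma_{a+1}$, and their joint law is invariant under permutations of $W_{a+1}$. The probability that $U$ contains one of them is thus at most
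$$n(1-h_a/n)^{\sigma_{a+1}}\le nq^{-4}.$$
A union bound over epochs and queries shows that, with probability $1-o(1)$, all ideal answers are correct for $G$. In that case the real run equals the ideal run.

The ideal output depends only on $G_1,\dots,G_A$. It therefore equals $\sum_a|G_a|+\mathbf 1[\text{heads}]$ with probability at most $1/2$. The real success probability is at most $1/2+o(1)$. ∎

**Proof of Lemma 5.** Removing $X$ is a bijection from the hypermatchings containing $X$ to those with no edge meeting $X$. Hence
$$\Pr[X\in G]=\lambda_X\Pr[\text{no edge of }G\text{ meets }X]\le\lambda_X.$$
Apply this upper bound to every candidate meeting $X$. By sparsity and a union bound, $\Pr[X\in G]\ge\lambda_X/2$.

The outcome of adaptive inspections specifies that certain candidates are present and others are absent. Conditioned on it, the rest of $G$ has the hard-core distribution on the available candidates, which is again sparse. Inspect the members of $\mathcal A$ one at a time. As long as none has been found present, the next member $X$ is available, and is present with conditional probability at least $\lambda_X/2$. The required probability is at most $\prod_{X\in\mathcal A}(1-\lambda_X/2)$. ∎

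## D Constructing the Shields

Throughout this appendix, $w=|W|\ge n/2$, and queries are subsets of $W$. A *layer of size $s$ and mass $m$* consists of all $s$-subsets of $W$, each with activity $m/\binom ws$. Its candidates through any one vertex have total activity $ms/w$.

### D.1 One round: proof of Lemma 6

Use one layer of size $s$ and mass $\sqrt n$. It is sparse, because $\sqrt n\,s^2/w\le2n^{-1/4}$. By Lemma 5, it covers at most $n^{5/8}$ vertices in expectation. So it covers at most $n^{3/4}$ vertices, except with probability $n^{-1/8}$.

Suppose that a query omits $d<w\ell/(8s)$ vertices. The fraction of candidates inside it is at least
$$\Big(1-\frac d{w-s}\Big)^s\ge\Big(1-\frac\ell{7s}\Big)^s\ge n^{-1/6},$$
where we used $s\ge\ell$. By Lemma 5, the query is negative with probability at most $\exp(-n^{1/3}/2)$.

The queries of the single round do not depend on $G$. A union bound therefore shows that, with probability at least $1-\ell^{-3}$, the coverage bound holds and every negative query omits at least
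$$\frac{n\ell}{16s}-n^{3/4}\ge\frac{n\ell}{32s}$$
uncovered vertices. ∎

### D.2 Many rounds: proof of Lemma 7

**The projection inequality.** We use the following result [CGFS86, Fin92]. Let $Z_1,\dots,Z_k$ be independent and uniform on a finite set. Let $S_1,\dots,S_r\subseteq\{1,\dots,k\}$ cover each index exactly $c\ge1$ times. If the event $E_j$ depends only on $(Z_i)_{i\in S_j}$, then
$$\Pr\Big[\bigcap_jE_j\Big]\le\prod_j\Pr[E_j]^{1/c}.\tag{4}$$

For a family $\mathcal U$ of subsets of $W$, let $\mu_s(\mathcal U)$ be the probability that a uniform tuple in $W^s$ has all its entries in a single member of $\mathcal U$. If a tuple has this property, so do its subtuples. Applying (4) to all $s$-element sets of coordinates gives
$$\mu_{s'}(\mathcal U)\le\mu_s(\mathcal U)^{s'/s}\qquad(s'\ge s).\tag{5}$$

**The layers.** Set
$$K=\Big\lfloor\frac\ell{20u}\Big\rfloor,\qquad T=\Big\lfloor\frac\ell{160}\Big\rfloor,\qquad m=ne^{-7u},\qquad\delta=e^{-u}.$$
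Then $1\le K\le\ell^{1/3}$. Also $K\ge\ell/(40u)$, so $T/K\le u/4$.

Let $s_1$ be the least multiple of $K$ that is at least $e^u$. Let $s_{t+1}$ be the least multiple of $K$ that is at least $(1+2/K)s_t$. Since $s_t\ge K^2$, we have $s_{t+1}\le(1+3/K)s_t$, and so
$$s_{T+1}\le2e^{u+3T/K}\le e^{2u}.$$

Draw $G$ from the hard-core distribution with $T$ layers, where layer $t$ has size $s_t$ and mass $m$. The candidates meeting any given candidate have total activity at most $Tme^{4u}/w\le2Te^{-3u}$. The distribution is therefore sparse.

By Lemma 5, $G$ covers at most $Tne^{-5u}$ vertices in expectation. Thus, except with probability $Te^{-u}$,
$$G\text{ covers at most }ne^{-4u}\text{ vertices}.\tag{6}$$
This gives the first shield property.

**What is revealed.** Fix a deterministic learner, and put $\mathcal U_0=\emptyset$. After it submits the queries of round $t$, do the following.

1. Inspect all of layer $t$.
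2. Form $\mathcal U_t$ by adding to $\mathcal U_{t-1}$ every query of this round that contains no edge of layer $t$.
3. Inspect all candidates, in every layer, that lie inside a member of $\mathcal U_t$.

Each query of round $t$ either contains a revealed edge of layer $t$ or has all its candidates inspected. The inspections therefore determine the answers, and with them the next round's queries. Every negative query belongs to $\mathcal U_T$.

At the start of round $t$, call a tuple in $W^{s_t}$ *open* if its entries are distinct, avoid all revealed edges, and do not all lie in one member of $\mathcal U_{t-1}$. The entries of an open tuple form an available candidate of layer $t$. For a query $U$ of this round, let $\omega(U)$ be the probability that a uniform tuple in $W^{s_t}$ is open and lies inside $U$.

Each candidate of layer $t$ corresponds to $s_t!$ tuples and has activity at least $m\,s_t!/w^{s_t}$. So the available candidates of this layer inside $U$ have total activity at least $m\,\omega(U)$. If $\omega(U)>8\ell/m$, then by Lemma 5, $U$ contains no edge of layer $t$ with conditional probability at most $n^{-4}$. Except with probability $Tqn^{-4}$, we therefore have
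$$\omega(U)\le8\ell/m\qquad\text{for every }t\text{ and every }U\in\mathcal U_t\setminus\mathcal U_{t-1}.\tag{7}$$

Both (6) and (7) hold with probability at least $1-\ell^{-3}$. We assume them from now on. The rest of the argument is deterministic.

**The invariant.** We claim that
$$\mu_{s_t}(\mathcal U_{t-1})\le\delta\qquad(1\le t\le T+1).\tag{8}$$
This is immediate for $t=1$. Suppose it holds for some $t\le T$.

A uniform tuple in $W^{s_t}$ has a repeated entry with probability at most $e^{4u}/n$. By (6), it meets a revealed edge with probability at most $2e^{-2u}$. These two bounds sum to at most $\delta$. Together with (8), the tuple fails to be open with probability at most $2\delta$.

Put $b=s_t/K$, and split a uniform tuple in $W^{(K+1)b}$ into $K+1$ blocks of length $b$. Deleting one block gives a uniform tuple of length $s_t$, which we call a *face*. The probability that some face is not open is at most $2(K+1)\delta$.

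Suppose that all faces are open and the whole tuple lies in a member $U$ of $\mathcal U_t$. Then $U\notin\mathcal U_{t-1}$, and every face is open and inside $U$. Each coordinate belongs to exactly $K$ faces. By (4), for a fixed $U$ this event has probability at most $\omega(U)^{1+1/K}$. Hence (7) gives
$$\mu_{(K+1)b}(\mathcal U_t)\le2(K+1)\delta+q\,(8\ell/m)^{1+1/K}.$$

To bound the last term, note that $q\cdot8\ell/m\le8\ell e^{8u}\le e^{9u}$. Since $u\le\ell/20$, we also have $8\ell/m\le n^{-1/2}$, and so
$$(8\ell/m)^{1/K}\le e^{-\ell/(2K)}\le e^{-10u}.$$
The last term is thus at most $\delta$, and
$$\mu_{(K+1)b}(\mathcal U_t)\le(2K+3)\delta.$$

Finally, $s_{t+1}\ge(K+2)b$, so (5) yields
$$\mu_{s_{t+1}}(\mathcal U_t)\le\big((2K+3)\delta\big)^{\frac{K+2}{K+1}}=\delta\,\big((2K+3)^{K+2}\delta\big)^{\frac1{K+1}}\le\delta.$$
The last inequality holds because $(K+2)\ln(2K+3)=O(\ell^{1/3}\ln\ell)$, while $u\ge\ell^{2/3}$. This proves (8).

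**Negative queries omit many vertices.** Let $U$ be a negative query, and put $d=|W\setminus U|$. Since $U\in\mathcal U_T$, Bernoulli's inequality and (8) give
$$1-\frac{s_{T+1}d}{w}\le\Big(\frac{|U|}w\Big)^{s_{T+1}}\le\delta\le\frac12.$$
So $d\ge w/(2s_{T+1})\ge ne^{-2u}/4$. By (6), at least
$$ne^{-2u}/4-ne^{-4u}\ge ne^{-2u}/8$$
of the omitted vertices are uncovered. This is the second shield property. ∎
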